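\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\Pp}{{\bf P}}
\newcommand{\E}{{\bf E}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\kl}{{\rm kl}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Optimal exponential confidence in density estimation\\ for every convex class and every norm.}

\vspace{5mm}

{\bf Abstract.}
\end{center}

We determine, up to universal constants, the best possible tail of the error of a density estimator over any convex class, in any seminorm and for any sample size $n$. The smallest error that can be guaranteed with probability $1-e^{-t}$ is the sum of two terms: the Hellinger modulus of continuity at $\sqrt{t/n}$, and the minimax error, at constant confidence, when an adversary erases $t$ observations. One estimator attains this bound for all $t$, and is therefore optimal in every Grand Lebesgue norm.

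If the class is dominated by a multiple of one of its elements, the second term can be replaced by the ordinary minimax risk. In general it cannot. As an application we find the optimal tails in Lebesgue--Riesz norms with respect to measures of any dimension.

\section{Statement of the problem. Notation. Earlier results.}

Let $(X,\mu)$ be a $\sigma$-finite measure space and $F$ a {\it convex} set of probability densities on it. We observe independent random elements $\xi_1,\dots,\xi_n$ with unknown density $f\in F$, and write $\xi^k=(\xi_1,\dots,\xi_k)$. The error is measured in a separable seminorm $\|\cdot\|$ on the linear span of $F$. It may be the absolute value at a point, an $L_p(\nu)$ norm, a weighted uniform norm, or a norm of a derivative. An estimator is a Borel map from the sample to this span, and may use independent randomization. Put
\begin{equation}
Q_n(t)=\inf\Big\{r:\ \sup_{f\in F}\Pp_f(\|\hat f-f\|>r)\le e^{-t}\ \text{ for some estimator }\hat f\Big\},
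\end{equation}
$$
M_n=\inf_{\hat f}\sup_{f\in F}\E_f\|\hat f-f\|.
$$
Thus $Q_n(t)$ is the radius of the smallest confidence ball of level $1-e^{-t}$, and $M_n$ is the minimax risk.

Formica, Ostrovsky and Sirota \cite{FOS} studied the recursive estimator of Wolverton and Wagner \cite{WW} for densities of H\"older smoothness $\beta$ on $R^d$. For the error multiplied by $B_n=n^{\beta/(2\beta+d)}$, at a point or in $L_p(\nu)$, they give the tail bound $\exp(-Cu^{(2\beta+d)/(\beta+d)})$, and they state that no estimator does better. They also ask about uniform norms, weighted norms and regression. All these are cases of one question: what is the best tail that an estimator can have?

\vspace{3mm}

{\bf We answer this question by finding the order of $Q_n(t)$ for all $F$, $\|\cdot\|$, $n$ and $t$.}

\vspace{3mm}

The answer involves two quantities. With $H^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu$, the first is the {\it modulus of continuity}
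\begin{equation}
\omega(\varepsilon)=\sup\{\|f-g\|:\ f,g\in F,\ H(f,g)\le\varepsilon\}.
\end{equation}
For the second, let an adversary who knows $f$ and $\xi^n$ choose, possibly at random, at most $s$ observations and replace each by a blank symbol. The {\it erasure radius} $D_n(s)$ is the infimum of all $r$ for which some estimator, applied to the resulting sequence, has error at most $r$ with probability at least $3/4$, for every $f\in F$ and every adversary. Neither quantity involves a small probability.

When the seminorm is the absolute value of one linear functional, $Q_n(t)$ has the order of $\omega(\sqrt{t/n})$. This is the theory of Donoho and Liu \cite{DL}, Juditsky and Nemirovski \cite{JN}, and Polyanskiy and Wu \cite{PW}. For a general norm the modulus is only a lower bound. The general upper bound is the median trick, $Q_n(t)\le CM_{\lfloor cn/t\rfloor}$, which divides the sample size by $t$.

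Sharper upper bounds are known for particular problems. Estimators built from tests have exponential tails when the loss is equivalent to the Hellinger distance \cite{Birge,SN}. For means of random vectors, bounds with an additive confidence term appear in \cite{LM,DeLe}, and robust estimators are known to lead to such bounds \cite{DKP}. Ma, Verchand and Samworth \cite{MVS} developed general {\it lower} bounds for $Q_n(t)$; see also \cite{Esp}. They observed, in a series of examples, that it splits into the risk and a two-point term. To our knowledge, no matching upper bound for general convex classes and norms was available. Theorem 2.1 gives one. Theorem 3.1 shows that the splitting holds for all classes with a dominating element, and Example 3.1 shows that it fails for convex classes in general.

Several devices in the proof are borrowed. Minimax duality is used in \cite{JN,PW}. Coupling coordinate by coordinate under an entropy constraint goes back to Marton \cite{Marton}. The chain rule for predictive densities is used as in \cite{YB}. Confidence levels are combined by Lepski's rule \cite{Lepski}; compare \cite{DLLO}.

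\vspace{3mm}

\begin{center}{\sc Conventions and elementary facts.}\end{center}

In Sections 2 and 3, $c,C,C_1$ denote universal positive constants. We write $\KL$ for relative entropy, $I$ for mutual information, and $\kl(\kappa,b)$ for the relative entropy of two Bernoulli laws. We use the chain rules, the joint convexity of $H^2$ and $\KL$, the inequalities
$$
H^2\le\KL,\qquad \kl(\kappa,b)\le\frac{(\kappa-b)^2}{b(1-b)},
$$
and the bound $I(Z;Y)\le\E\,\KL({\rm law}(Z|Y)\,\|\,R)$, valid for every fixed law $R$. Since $(1-2^{-1/2})^2>1/12$,
\begin{equation}\label{twelve}
x\le12(\sqrt x-\sqrt y)^2\quad\text{if }0\le y\le x/2.
\end{equation}
Replacing $g$ by $f+\lambda^{-2}(g-f)$ in the definition of $\omega$ gives
\begin{equation}\label{scale}
\omega(\lambda\varepsilon)\le\lambda^2\omega(\varepsilon),\qquad\lambda\ge1.
\end{equation}

Fix $f_0\in F$ and put $f^{[a]}=f_0+a(f-f_0)\in F$ for $0<a\le1$. To draw from $f^{[a]}$, toss a coin with probability $a$ of heads; use an observation on heads, and a draw from $f_0$ on tails. An estimator $g$ of $f^{[a]}$ gives the estimator $f_0+(g-f_0)/a$ of $f$, whose error is $1/a$ times as large. We call this {\it rescaling}.

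For example, $n$ observations suffice to simulate $2n$ draws from $f^{[1/2]}$ conditioned on at most $n$ heads. That event has probability at least $1/2$, so
\begin{equation}\label{half}
Q_n(t)\le2Q_{2n}(t+\ln2).
\end{equation}

\section{Main result.}

Put
$$
\Psi_n(t)=D_n(\lfloor t\rfloor)+\omega\big(\sqrt{t/n}\big).
$$

{\bf Theorem 2.1.} {\it For every convex class, every separable seminorm, and all $n\ge1$ and $t\ge2$,
\begin{equation}\label{main}
c\,\Psi_n(t)\le Q_n(t)\le C\,\Psi_n(t).
\end{equation}
Moreover, there is an estimator $f_n^*$, not depending on $t$, such that}
\begin{equation}\label{main2}
\sup_{f\in F}\Pp_f\big(\|f_n^*-f\|>C\,\Psi_n(t)\big)\le e^{-t}\quad\text{\it for all }t\ge2.
\end{equation}

{\bf Proof.} Step A gives the lower bound. Step B reduces the upper bound to a Bayesian problem in which the law of the sample is distorted. Step C shows that, in this problem, a hint carrying little information can be dispensed with. Step D constructs a hint that repairs the sample up to a few erasures. Step E removes the dependence on $t$.

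\vspace{3mm}

{\bf A. The lower bound.} Let $\varepsilon^2=\min(1,t/(8n))$, and let $f,g\in F$ satisfy $H(f,g)\le\varepsilon$. By Le Cam's inequality \cite[Section 2.4]{Tsy}, the two error probabilities of any test between $f$ and $g$ add up to at least
$$
\tfrac12(1-\varepsilon^2/2)^{2n}\ge\tfrac12e^{-2n\varepsilon^2}\ge\tfrac12e^{-t/4}>2e^{-t}.
$$
Hence $\omega(\varepsilon)\le2Q_n(t)$. By (\ref{scale}) and the bound $H^2\le2$,
\begin{equation}\label{low1}
\omega\big(\sqrt{t/n}\big)\le16\,Q_n(t).
\end{equation}

Next let $\hat f$ have error at most $r$ with probability at least $1-e^{-t}$, and suppose that at most $t$ observations are erased. Form a sequence $Y$ as follows. Keep each visible observation with probability $1/4$, independently, and put a fresh draw from $f_0$ in every other position.

The same procedure applied to the intact sample gives an i.i.d.\ sample $Y'$ from $f^{[1/4]}$. Given $\xi^n$ and the erased set, $Y$ has the law of $Y'$ conditioned on keeping no erased position. This event has probability at least $(3/4)^t$. So $\hat f(Y)$ misses $f^{[1/4]}$ by more than $r$ with probability at most $(4/3)^te^{-t}<1/4$. Rescaling gives
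\begin{equation}\label{low2}
D_n(\lfloor t\rfloor)\le4\,Q_n(t).
\end{equation}

If the diameter of $F$ is $0$ or $\infty$, the theorem now follows from (\ref{scale}) and (\ref{low1}). We exclude these cases, so that $0<Q_n(t)<\infty$ for $t\ge2$.

\vspace{3mm}

{\bf B. Duality.} A {\it $T$-distortion} of $N$ observations is a joint law of $(f,\xi^N)$ of the following form. The density $f$ has a finitely supported law $\pi$ on $F$. Given $f$, the sample has a law $S_f$, not necessarily a product, and
$$
\sum_f\pi(f)\,\KL(S_f\,\|\,P_f^{N})\le T,
$$
where $P_f^N$ is the law of $N$ independent draws from $f$. By joint convexity of $\KL$, the $T$-distortions form a convex set.

\vspace{2mm}

{\bf Lemma 2.1.} {\it Suppose that for every $T$-distortion of $N$ observations there is an estimator with $\Pp(\|\hat f-f\|>r)\le0.45$ under that distortion. Then $Q_N(T)\le2r$.}

\vspace{2mm}

{\it Proof.} Fix $\varepsilon>0$ and a dense sequence $(g_i)$ in $F$. For each $f\in F$ choose $i(f)$ with $\|g_{i(f)}-f\|\le\varepsilon$. Let $\mathcal K$ be the set of sequences $a=(a_i)$ in $L_\infty(\mu^N)$ such that $0\le a_i\le1$ and
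$$
a_i+a_j\ge1\quad\text{whenever }\|g_i-g_j\|>2(r+\varepsilon).
$$
This set is convex, and compact in the product of the weak$^*$ topologies. For a distortion ${\bf S}$, put $\Phi(a,{\bf S})=\E_{\bf S}\,a_{i(f)}(\xi^N)$. This function is affine in each argument. It is continuous in $a$, because $S_f\ll\mu^N$. Under these conditions the minimax theorem of Fan \cite{Fan} states that $\min_a\sup_{\bf S}\Phi=\sup_{\bf S}\min_a\Phi$.

Given ${\bf S}$, take the estimator from the hypothesis and put $a_i=\Pp(\|\hat f-g_i\|>r+\varepsilon\mid\xi^N)$. Then $a\in\mathcal K$ and $\Phi(a,{\bf S})\le0.45$. Therefore a single $a\in\mathcal K$ satisfies $\Phi(a,{\bf S})\le0.45$ for all ${\bf S}$.

It follows that $\Pp_f(a_{i(f)}\ge1/2)<e^{-T}$ for every $f$. Otherwise, conditioning $P_f^N$ on this event would give a $T$-distortion with $\Phi\ge1/2$. Now output $g_i$ for the first $i$ with $a_i(\xi^N)<1/2$, and $f_0$ if there is none. When $a_{i(f)}(\xi^N)<1/2$, the error is almost surely at most $2r+3\varepsilon$. $\Box$

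\vspace{3mm}

{\bf C. Removing a hint.} Consider a $T$-distortion of $2n$ observations. Let $q_k$ be the conditional density of $\xi_k$ given $(f,\xi^{k-1})$. By the chain rule,
\begin{equation}\label{budget}
\sum_{k=1}^{2n}\E H^2(q_k,f)\le\sum_{k=1}^{2n}\E\,\KL(q_k\|f)\le T.
\end{equation}
A {\it hint of cost} $J$ is a random variable $Z$, generated from $(f,\xi^n)$ and independent randomness, with $I(Z;f,\xi^n)\le J$. A hint may depend on the unknown $f$. Adding independent randomness to it does not change its cost.

\vspace{2mm}

{\bf Lemma 2.2.} {\it Let $T\ge1$. Suppose that for every $T$-distortion of $2n$ observations there are a hint $Z$ of cost $J$ and an estimator $g=g(\xi^n,Z)$ with $\Pp(\|g-f\|>r)\le0.4$. Then}
$$
Q_n(T-\ln2)\le8r+4\,\omega\Big(\sqrt{180(T+J)/n}\Big).
$$

{\it Proof.} Fix the distortion. Let $G$ be the indicator of $\{\|g-f\|\le r\}$ and put $Z'=(Z,G)$. This is a hint of cost $J+\ln2$. For $n<k\le2n$ define
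$$
\hat f_k=\E[f\mid\xi^{k-1}],\qquad\check f_k=\E[f\mid\xi^{k-1},Z'],
$$
and define $\hat q_k,\check q_k$ from $q_k$ in the same way. By convexity, $\hat f_k$ and $\check f_k$ belong to $F$.

Given $(f,\xi^n)$, the hint is independent of the later observations. Hence $\hat q_k$ and $\check q_k$ are the conditional densities of $\xi_k$ given $\xi^{k-1}$ and given $(\xi^{k-1},Z')$ respectively, and
$$
\sum_{k>n}\E H^2(\check q_k,\hat q_k)\le\sum_{k>n}I(\xi_k;Z'\mid\xi^{k-1})\le I(\xi^{2n};Z')\le J+\ln2.
$$
By convexity of $H^2$ and (\ref{budget}), each of the sums $\sum_{k>n}\E H^2(\hat q_k,\hat f_k)$ and $\sum_{k>n}\E H^2(\check q_k,\check f_k)$ is at most $T$. The triangle inequality gives
$$
\sum_{k>n}\E H^2(\check f_k,\hat f_k)\le3(2T+J+\ln2)\le9(T+J).
$$
Choose $k$ for which the summand is at most $9(T+J)/n$, and put $\varepsilon^2=180(T+J)/n$. By Markov's inequality, $\|\check f_k-\hat f_k\|\le\omega(\varepsilon)$ with probability at least $0.95$.

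On the event $G=1$, the conditional law of $f$ given $(\xi^{k-1},Z')$ is supported in the ball of radius $r$ about $g$. Its mean $\check f_k$ lies in the same ball, so $\|\check f_k-f\|\le2r$. Consequently
$$
\Pp\big(\|\hat f_k-f\|>2r+\omega(\varepsilon)\big)\le0.45.
$$
The estimator $\hat f_k$ does not use the hint. It remains to apply Lemma 2.1 and (\ref{half}). $\Box$

\vspace{3mm}

{\bf D. Construction of the hint.} Put $s=\lfloor t\rfloor$, $T=5(s+1)$ and $b=1/400$. Fix a $T$-distortion of $2n$ observations. For $k\le n$ let
$$
\kappa_k=\min(1,bf/q_k),\qquad e_k=\int(bf-q_k)_+\,d\mu,
$$
with $\kappa_k=1$ where $q_k=0$. Using independent randomness for each $k$, we assign a type and a point $W_k$ to position $k$.
\begin{itemize}
\item With probability $\kappa_k(\xi_k)$ the position is {\it kept}, and $W_k=\xi_k$.
\item If it is not kept, then with probability $e_k/(1-b+e_k)$ it is {\it lost}, and $W_k$ is drawn from the density $(bf-q_k)_+/e_k$.
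\item Otherwise it is {\it filled}, and $W_k$ is drawn from $f_0$.
\end{itemize}
Given $f$ and everything attached to earlier positions, $\xi_k$ has density $q_k$. The three types therefore have conditional probabilities $b-e_k$, $e_k$ and $1-b$, and $W_k$ has conditional density
$$
\min(q_k,bf)+(bf-q_k)_++(1-b)f_0=f^{[b]}.
$$
Thus, given $f$, {\it the points $W_1,\dots,W_n$ are i.i.d.\ with density $f^{[b]}$.}

Let $V_k$ be the indicator that position $k$ is kept, and let $m$ be the number of lost positions. The hint is
$$
Z=\big(V_1,\dots,V_n,\ \min(m,s+1)\big).
$$
It reveals neither the lost points nor their positions.

{\it Few points are lost.} By (\ref{twelve}), $e_k\le12bH^2(q_k,f)$. So (\ref{budget}) gives
\begin{equation}\label{few}
\Pp(m>s)\le\frac{12bT}{s+1}=0.15.
\end{equation}

{\it The hint is cheap.} Write $\Delta=(\sqrt f-\sqrt{q_k})^2$. Where $q_k\ge bf$ and $q_k>0$,
$$
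q_k(\kappa_k-b)^2=b^2\Delta\big(1+\sqrt{f/q_k}\big)^2\le4b\Delta.
$$
Elsewhere $q_k(\kappa_k-b)^2\le bf\le12b\Delta$, by (\ref{twelve}). The $V_k$ are conditionally independent given $(f,\xi^n)$. Comparing them with independent Bernoulli$(b)$ variables, we get
$$
I(V_1,\dots,V_n;f,\xi^n)\le\sum_{k\le n}\E\int q_k\,\kl(\kappa_k,b)\,d\mu\le24T.
$$
The last component of $Z$ adds at most $\ln(s+2)\le T$. So $Z$ has cost $J=25T$.

{\it The hint is useful.} Permute $W_1,\dots,W_n$ uniformly at random and, if $m\le s$, erase the lost points. Given $f$, the result is an i.i.d.\ sample from $f^{[b]}$ that has passed through an adversary with at most $s$ erasures. For any $\rho>D_n(s)$, some estimator recovers $f^{[b]}$ from this sequence to within $\rho$, with probability at least $3/4$.

On the event $m\le s$, a sequence with the same conditional law given $(f,\xi^n,Z)$ can be generated from $(\xi^n,Z)$ alone. List the kept observations, add $m$ blanks, add fresh draws from $f_0$ until there are $n$ entries, and shuffle. Apply the estimator to this sequence and rescale. If $m>s$, output $f_0$. By (\ref{few}), the error exceeds $\rho/b$ with probability at most $0.25+0.15=0.4$.

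We have $4t\le T-\ln2$ and $T\le8t$. Lemma 2.2 and (\ref{scale}) now give
\begin{equation}\label{up}
Q_n(4t)\le C\,\Psi_n(t),\qquad t\ge2.
\end{equation}
Since $Q_n$ is nondecreasing, this completes the proof of (\ref{main}).

\vspace{3mm}

{\bf E. One estimator for all levels.}

\vspace{2mm}

{\bf Lemma 2.3.} {\it Let $r_1\le r_2\le\dots$, and let the estimators $g_j$ satisfy $\sup_f\Pp_f(\|g_j-f\|>r_j)\le e^{-2^j}$. Then a single estimator $g$ satisfies $\sup_f\Pp_f(\|g-f\|>3r_j)\le2e^{-2^j}$ for all $j\ge1$.}

\vspace{2mm}

{\it Proof.} Let $g=g_i$ for the least $i$ such that $\|g_i-g_k\|\le2r_k$ for all $k>i$, and $g=f_0$ if there is none. Outside an event of probability $\sum_{k\ge j}e^{-2^k}\le2e^{-2^j}$, we have $\|g_k-f\|\le r_k$ for all $k\ge j$. Then $i\le j$ and $\|g-g_j\|\le2r_j$. $\Box$

\vspace{2mm}

Let $f_n^*$ be the estimator of Lemma 2.3 for $r_j=2Q_n(2^j)$. Choosing $j$ with $2t\le2^j<4t$, we obtain
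\begin{equation}\label{star}
\sup_f\Pp_f\big(\|f_n^*-f\|>6Q_n(4t)\big)\le e^{-t},\qquad t\ge2.
\end{equation}
Together with (\ref{up}), this proves (\ref{main2}) and the theorem. $\Box$

\vspace{3mm}

{\bf Remark 2.1.} An estimator that tolerates $s$ arbitrary outliers also tolerates $s$ erasures. So, in every convex problem, robustness to $t$ outliers at confidence $3/4$ can be converted into confidence $1-e^{-t}$, at the additive cost $\omega(\sqrt{t/n})$ and a constant factor. Conversely, by (\ref{low2}), high confidence always gives robustness to erasures.

\vspace{3mm}

{\bf Remark 2.2.} Neither term of $\Psi_n$ can be omitted. For the mean of a Bernoulli law, $D_n(s)\le n^{-1/2}+s/n$, while $\omega(\sqrt{t/n})\ge c\sqrt{t/n}$ for $t\le n$. For the other term, see Example 3.1.

\vspace{3mm}

{\bf Corollary 2.1.} {\it For all $t\ge2$,
$$
c\,\Psi_n(t)\le\inf_{\hat f}\sup_f\big(\E_f\|\hat f-f\|^t\big)^{1/t}\le\sup_f\big(\E_f\|f_n^*-f\|^t\big)^{1/t}\le C\,\Psi_n(t).
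$$
Hence $f_n^*$ is minimax, up to a universal factor, in every Grand Lebesgue norm $\sup_{t\ge2}(\E\|\cdot\|^t)^{1/t}/\psi(t)$. Also $M_n\le CQ_n(2)$.}

\vspace{2mm}

Indeed, the first inequality follows from (\ref{main}) and Markov's inequality. For the last one, (\ref{main}) and (\ref{up}) give
\begin{equation}\label{doubling}
Q_n(4t)\le C_1Q_n(t),\qquad t\ge2.
\end{equation}
By (\ref{star}), the error of $f_n^*$ exceeds $6C_1^{j+1}Q_n(t)$ with probability at most $e^{-4^jt}$, for each $j\ge0$. Its $t$-th moment is therefore at most the $t$-th power of
$$
6Q_n(t)\Big(C_1+\sum_{j\ge0}C_1^{j+2}e^{-4^j}\Big).
$$

{\bf Corollary 2.2.} {\it Put $\tilde f_n=f^*_{2^j}$ for $2^j\le n<2^{j+1}$. For all $f\in F$ and $t\ge2$, with probability at least $1-e^{-t}$,}
$$
\|\tilde f_n-f\|\le C\,\Psi_n\big(t+\ln\ln(3n)\big)\quad\text{\it for all }n\ge1.
$$

To see this, apply (\ref{star}) to the sample of size $2^j$ at the level $t_j=t+2\ln(j+2)$, and add the probabilities over $j\ge0$. By (\ref{half}), $Q_{2^j}(4t_j)\le2Q_n(4t_j+\ln2)$ for $2^j\le n<2^{j+1}$. Then use (\ref{doubling}) and (\ref{main}).

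\section{Classes with a dominating element.}

Suppose now that, for some $f_0\in F$ and $\Lambda\ge1$,
\begin{equation}\label{dom}
f\le\Lambda f_0\quad\text{for all }f\in F,
\end{equation}
and put $\ell=1+\ln(1+\Lambda)$. This holds for every bounded class on a cube that contains the uniform density. In this situation the erasures disappear from the answer.

\vspace{3mm}

{\bf Theorem 3.1.} {\it Under (\ref{dom}), for all $n\ge1$ and $t\ge2$,
\begin{equation}\label{add}
c\Big[M_n+\omega\big(\sqrt{t/n}\big)\Big]\le Q_n(t)\le C\Big[M_n+\omega\big(\sqrt{\ell t/n}\big)\Big].
\end{equation}
The estimator $f_n^*$ attains the upper bound for all $t\ge2$ at once.}

\vspace{3mm}

{\bf Proof.} The lower bound follows from (\ref{low1}) and Corollary 2.1. For the upper bound we use a hint that supplies the missing points, hidden among draws from $f_0$.

Replacing $\mu$ by $f_0\mu$, we may assume that $\mu$ is a probability measure, $f_0=1$ and $f\le\Lambda$. Let $T=5t$ and fix a $T$-distortion of $2n$ observations. For $k\le n$ write $q=q_k$ and
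$$
u=1+f,\quad v=1+q,\quad\rho=u/v,\quad\kappa=\min(1,\rho/2),\quad w=u-2\kappa q.
$$
Then $w=\rho$ where $\rho\le2$, and $2<w\le u$ where $\rho>2$. In particular $w>0$. Its integral is $\bar w=2\int(1-\kappa)q\,d\mu$.

Use independent randomness for each $k$. With probability $\kappa(\xi_k)$, let $V_k$ be a new symbol $*$ and put $W_k=\xi_k$. Otherwise draw $V_k$ from the density $w/\bar w$ and put $W_k=V_k$. Given $f$ and the past, $W_k$ has density $\kappa q+w/2=f^{[1/2]}$. So, given $f$, the $W_k$ are i.i.d.\ with this density.

Take the hint $Z=(V_1,\dots,V_n)$. It determines all the $W_k$ from $\xi^n$. By Markov's inequality and rescaling, for any $r>8M_n$ some estimator $g(\xi^n,Z)$ has error at most $r$ with probability at least $3/4$.

To bound the cost, compare the conditional law of $V_k$ given $(f,\xi^n)$ with the fixed law $\frac12\delta_*+\frac12\mu$. Let $\varphi(y)=y\ln y-y+1\ge0$. Averaged over $\xi_k$, the relative entropy equals
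$$
\int q\,\kl(\kappa,\tfrac12)\,d\mu+\frac12\int w\ln\frac w{\bar w}\,d\mu .
$$
The second integral is $\int\varphi(w)\,d\mu-\varphi(\bar w)$. So the whole expression is at most
\begin{equation}\label{integrand}
\int\Big[q(2\kappa-1)^2+\tfrac12\varphi(w)\Big]d\mu.
\end{equation}
Put $\Delta=(\sqrt u-\sqrt v)^2\le(\sqrt f-\sqrt q)^2$. There are two cases.

\vspace{2mm}

{\bf A.} Where $\rho\le2$, we use $\varphi(\rho)\le(\rho-1)^2$. The integrand in (\ref{integrand}) is at most
$$
v(\rho-1)^2=\Delta(1+\sqrt\rho)^2\le6\Delta.
$$

{\bf B.} Where $\rho>2$, we have $q\le u/2$ and $\varphi(w)\le u\ln(1+\Lambda)$. By (\ref{twelve}), the integrand is at most $\ell u/2\le6\ell\Delta$.

\vspace{2mm}

Thus (\ref{integrand}) is at most $6\ell H^2(q_k,f)$. By (\ref{budget}), the hint has cost $6\ell T$. Lemma 2.2 and (\ref{scale}) give
$$
Q_n(4t)\le C\Big[M_n+\omega\big(\sqrt{\ell t/n}\big)\Big],
$$
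and (\ref{star}) gives the statement about $f_n^*$. $\Box$

\vspace{3mm}

{\bf Example 3.1.} {\it The factor $\ell$ in (\ref{add}) cannot be replaced by any function that is $o(\ln\Lambda)$. In particular, the formula $Q_n(t)\asymp M_n+\omega(\sqrt{t/n})$, with universal constants, is false for general convex classes.}

\vspace{2mm}

Take integers $N\ge16$, $b\ge1$ and $n\ge\max(2b,\ln N)$. Put $\eta=b/n$ and $a^2=(\ln N)/(4n)$, so that $\eta,a\le1/2$. Let $X$ be the disjoint union of $\{1,\dots,N\}$ and $\{-1,1\}^N$, with counting measure. For a probability vector $\theta\in R^N$ define
$$
f_\theta(i)=\eta\,\theta_i,\qquad f_\theta(x)=(1-\eta)\,2^{-N}\big(1+a\langle\theta,x\rangle\big).
$$
Let $\|h\|=\eta^{-1}(\sum_{i\le N}h(i)^2)^{1/2}$, so that $\|f_\theta-f_{\theta'}\|$ is the Euclidean distance $|\theta-\theta'|$. The class is convex. It satisfies (\ref{dom}) with $\Lambda=N$, where $f_0$ corresponds to the uniform vector.

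Estimating $\theta_i$ by $b^{-1}\#\{k:\xi_k=i\}$ shows that $M_n\le b^{-1/2}$. The contribution of the cube gives $H^2(f_\theta,f_{\theta'})\ge a^2|\theta-\theta'|^2/12$. Hence
$$
\omega\big(\sqrt{Kt/n}\big)\le8\sqrt{Kt/\ln N}\quad\text{for all }K>0.
$$

Now let $\theta$ be a uniformly chosen vertex of the simplex. With probability $(1-\eta)^n\ge e^{-2b}$, all observations fall in the cube. Given this event, their mutual information with $\theta$ is at most $na^2=(\ln N)/4$. By Fano's inequality, any guess of the vertex is then wrong with probability at least $1/2$. Since $e^{-2b}/2>e^{-3b}$, we get $Q_n(3b)\ge2^{-1/2}$.

If (\ref{add}) held with $K=o(\ln N)$ in place of $\ell$, letting $N\to\infty$ would give $2^{-1/2}\le Cb^{-1/2}$ for every $b$. This is impossible.

\section{Errors in Lebesgue--Riesz norms.}

We return to the problem of \cite{FOS}, first on the unit torus of dimension $d$ with Lebesgue measure. Let $F$ consist of all densities with $\|f-1\|_{C^\beta}\le L$, where $\beta,L>0$. The norm $C^\beta$ controls the derivatives of orders $0,\dots,l$ and the $(\beta-l)$-H\"older seminorms of those of order $l$, where $l$ is the largest integer below $\beta$.

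Let $\nu$ be a probability measure of dimension $\sigma\in[0,d]$, in the sense that $\nu(B(x,r))\asymp r^\sigma$ for all $x$ in its support and $0<r\le1$. Examples are a point mass, Lebesgue measure, a surface measure and the Cantor measure. The error is measured in $L_p(\nu)$, $1\le p<\infty$. In this section constants may depend on $\beta,d,L,p$ and $\nu$.

\vspace{3mm}

{\bf Theorem 4.1.} {\it For $2\le t\le n$,
$$
Q_n(t)\asymp n^{-\beta/(2\beta+d)}+\Big(\frac tn\Big)^{\gamma},\qquad
\gamma=\min\Big\{\frac{\beta}{2\beta+d-\sigma},\ \frac{\beta+\sigma/p}{2\beta+d}\Big\},
$$
and one estimator attains this order for all such $t$.}

\vspace{3mm}

{\bf Proof.} Condition (\ref{dom}) holds with $f_0=1$ and $\Lambda=1+L$. By Theorem 3.1 and (\ref{scale}), it suffices to show that $\omega(\varepsilon)\asymp\varepsilon^{2\gamma}$ for $\varepsilon\le1$, and that $M_n\asymp n^{-\beta/(2\beta+d)}$. Let $K$ be a bounded kernel of order $l$ supported in the unit ball, and put $K_r=r^{-d}K(\cdot/r)$.

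\vspace{2mm}

{\bf A. Upper bound for $\omega$.} Let $g=f-f'$ with $f,f'\in F$ and $H(f,f')\le\varepsilon$. Then $\int g^2dx\le C\varepsilon^2$. Where $g(x)\ne0$, put $r(x)=c|g(x)|^{1/\beta}$. For small $c$ we have $r(x)\le1/4$ and $|K_{r(x)}*g(x)-g(x)|\le|g(x)|/2$. The Cauchy--Schwarz inequality then gives
$$
r(x)^{2\beta+d}\le C\int_{B(x,r(x))}g^2dy.
$$
In particular $\sup|g|\le C\varepsilon^{2\beta/(2\beta+d)}$.

By Vitali's lemma, there are disjoint balls $B(x_i,r_i)$ among the $B(x,r(x))$ such that every $B(x,r(x))$ meets one of them with $r_i\ge r(x)/2$. For that $i$ we have $x\in B(x_i,3r_i)$ and $|g(x)|\le Cr_i^\beta$. With $p_*=(2\beta+d-\sigma)/\beta$, it follows that
$$
\int|g|^{p_*}d\nu\le C\sum_ir_i^{\beta p_*+\sigma}=C\sum_ir_i^{2\beta+d}\le C\varepsilon^2.
$$
For $p\le p_*$, Jensen's inequality gives $\|g\|\le C\varepsilon^{2\beta/(2\beta+d-\sigma)}$. For $p\ge p_*$, the bound on $\sup|g|$ gives $\|g\|\le C\varepsilon^{2(\beta+\sigma/p)/(2\beta+d)}$. In both cases $\|g\|\le C\varepsilon^{2\gamma}$.

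\vspace{2mm}

{\bf B. Lower bound for $\omega$.} Let $\chi$ be smooth, supported in the unit ball, equal to $1$ on $B(0,1/2)$, and of integral zero. For small $h$, take points $x_1,\dots,x_N$ of the support of $\nu$ at mutual distances greater than $2h$. A maximal such set has $N\asymp h^{-\sigma}$ points. For small $c$ and any signs, the function
\begin{equation}\label{bumps}
f=1+ch^\beta\sum_{i\le N}\pm\chi\big((\cdot-x_i)/h\big)
\end{equation}
belongs to $F$ and satisfies
$$
H^2(f,1)\le CNh^{2\beta+d},\qquad\|f-1\|\ge c'h^\beta(Nh^\sigma)^{1/p}.
$$
Choose $h$ so that $H(f,1)\le\varepsilon$, first with $N\asymp h^{-\sigma}$ and then with $N=1$. This gives the two exponents in $\gamma$.

\vspace{2mm}

{\bf C. The risk.} This part is standard. Take $h\asymp n^{-1/(2\beta+d)}$. By Rosenthal's inequality, the error of the kernel estimator has absolute moment of order $p$ at most $Ch^{\beta p}$ at each point. Integrating against $\nu$ gives $M_n\le Ch^\beta$. For the reverse bound, apply Assouad's lemma \cite[Section 2.7]{Tsy} in $L_1(\nu)$ to the family (\ref{bumps}) with $N\asymp h^{-\sigma}$. Changing one sign moves $f$ by order $h^{\beta+\sigma}$ in $L_1(\nu)$, and by $O(1/n)$ in $H^2$. So $M_n\ge cNh^{\beta+\sigma}\asymp h^\beta$. $\Box$

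\vspace{3mm}

For a point mass, $\gamma=\beta/(2\beta+d)$, in agreement with \cite{DL,MVS}. In this case the optimal tail can be reached recursively, on the whole of $R^d$.

\vspace{3mm}

{\bf Proposition 4.1.} {\it For densities on $R^d$ with $\|f\|_{C^\beta}\le L$, there is an estimator $\hat f_n$, computed from at most $\log_2n$ Wolverton--Wagner recursions, such that}
$$
\sup_{f}\sup_{n}\sup_{x}\Pp_f\big(B_n|\hat f_n(x)-f(x)|>u\big)\le\exp\big(-cu^{(2\beta+d)/\beta}\big),\qquad u\ge C.
$$

{\bf Proof.} For $j\ge1$ put
$$
h_{k,j}=(2^j/k)^{1/(2\beta+d)},\qquad f_{n,j}(x)=\frac1n\sum_{2^j\le k\le n}K_{h_{k,j}}(x-\xi_k).
$$
Each $f_{n,j}$ is updated recursively in $n$. Let $2^j\le n$ and $h=h_{n,j}$. The bias is $O(h^\beta+2^j/n)=O(h^\beta)$. The variance and each summand are $O(1/(nh^d))$, and $2^j/(nh^d)=h^{2\beta}\le1$. By Bernstein's inequality,
$$
|f_{n,j}(x)-f(x)|\le C(2^j/n)^{\beta/(2\beta+d)}
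$$
with probability at least $1-e^{-2^j}$. For $2^j>n$ we have $f_{n,j}=0$, and the same bound holds because $f\le L$. Apply Lemma 2.3 at each $x$. $\Box$

\vspace{3mm}

Since $(2\beta+d)/\beta>(2\beta+d)/(\beta+d)$, the lower bound stated in \cite[Remark 2.2]{FOS} does not hold for arbitrary estimators.

\section{Concluding remarks.}

\hspace{5mm}{\bf A.} Uniform and weighted uniform norms need no separate treatment. For the class of Section 4 and the uniform norm, the proof of Theorem 4.1 gives $\omega(\varepsilon)\asymp\varepsilon^{2\beta/(2\beta+d)}$. With the classical value $M_n\asymp(\ln n/n)^{\beta/(2\beta+d)}$, Theorem 3.1 yields $Q_n(t)\asymp((t+\ln n)/n)^{\beta/(2\beta+d)}$ for $2\le t\le n$.

\vspace{2mm}

{\bf B.} Regression with binary responses and a known design law is also a special case. If the regression functions form a convex set containing the constant $1/2$, the joint densities satisfy (\ref{dom}) with $\Lambda=2$. So (\ref{add}) holds in every separable seminorm.

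\vspace{2mm}

{\bf C.} The estimator $f_n^*$ comes from a minimax theorem, and we make no claim about its computational cost. It would be useful to know for which classes and norms the order $\Psi_n(t)$ can be reached by a simple recursion, as in Proposition 4.1. We also leave open the description of $Q_n(t)$ for classes that are not convex.

\end{document}
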